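# A Short Proof of a Corrected Sample Complexity Bound for Spectral Learning of Latent Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

The spectral algorithm of Parikh, Song and Xing estimates the joint distribution of the leaves of a latent tree from marginals of at most three leaves. We give a short, self-contained proof of a sample complexity bound for it in $\ell_1$ distance. We assume accuracy $\epsilon\le1$, hidden internal nodes of degree at least three, and pair marginals whose rank is the number of hidden states. The proof rests on one least-squares identity and one inequality for stochastic matrices. We also show that the published bound is false as printed: its constant must grow with the number of observed states, and its parameter $\beta$ cannot measure only the edges next to the leaves. With these two corrections, it follows from our bound. For trees with at most two hidden levels, $\beta$ needs no correction.

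## 1 Introduction

Latent tree models explain the dependence among many observed variables through a tree of hidden ones. Spectral algorithms estimate the observed distribution by multiplying small matrices built from empirical marginals. These matrices involve pseudo-inverses and need not be nonnegative, so the main task of an analysis is to control how their errors combine.

Hsu et al. (2009) did this for hidden Markov models. They return the estimates to hidden-state coordinates, bound each kind of parameter using perturbation theorems for singular subspaces and pseudo-inverses, and accumulate the errors along the chain. Related guarantees cover latent grammars (Cohen et al., 2014), junction trees (Parikh et al., 2012), tree tensor networks (Tang et al., 2022) and quantum chains (Fanizza et al., 2023). These results concern other estimators than the one studied here.

Parikh et al. (2011) gave an algorithm for trees with $n$ observed leaves, $S_O$ observed states and $S_H\le S_O$ hidden states. Their Theorem 1 asserts that the $\ell_1$ error is at most $\epsilon$ with probability $1-\delta$ once

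$$N\ge O\!\left(\frac{(d_{\max}S_H)^{2\ell+1}}{\alpha\beta\epsilon^2}\right)\log\frac n\delta . \tag{1}$$

Here $N$ is the sample size, $d_{\max}$ is the maximum degree, and $\ell$ is the largest number of hidden nodes on a path from the root to a leaf. With $a,b$ ranging over leaves and $\pi_b$ the parent of $b$,

$$\alpha=\min_{a\ne b}\sigma_{S_H}(\mathbb P[X_a,X_b])^4,\qquad \beta=\min_b\sigma_{S_H}(\mathbb P[X_b\mid X_{\pi_b}])^2 .$$

Their proof is in a supplement that we could not consult, so our comments refer to the statement in the proceedings.

In this paper, we analyze their algorithm unchanged, in the setting of their main text: the internal nodes, including the root, are hidden and have degree at least three. For $\alpha>0$ and $\epsilon\le1$, we prove that

$$N\ge 2^{16}\,\frac{n^2S_H}{\alpha\epsilon^2}\,\max\Big\{S_O,\frac{S_H}{\beta_*}\Big\}\log\frac n\delta \tag{2}$$

samples suffice. The parameter $\beta_*$ is defined like $\beta$, but for the path from each non-root hidden node to the leaf that represents it in the algorithm. Bound (2) implies (1) with a factor $S_O$ in the constant and $\beta_*$ in place of $\beta$. When each of these paths is a single edge, $\beta$ itself can be kept.

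We do not prove (1) literally, because it is false. The factor $S_O$ is necessary, although it may have been intended as part of the $O(\cdot)$. Even with $S_O$ fixed, (1) fails on a tree with $\ell=3$.

We first write the true distribution as a product of stochastic matrices, and then show that the algorithm computes the same product with slightly perturbed factors. The counterexamples come last and are not needed for the proof.

## 2 Matrix Algebra

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\sigma_j$ for the $j$th largest singular value, and $\dagger$ for the pseudo-inverse. The Kronecker product satisfies $(A\otimes B)(A'\otimes B')=AA'\otimes BB'$ and $\|A\otimes B\|=\|A\|\|B\|$.

Let $\|A\|_{\rm row}$ be the largest $\ell_1$ norm of a row of $A$. This norm is submultiplicative for both ordinary and Kronecker products. A matrix is *stochastic* if its rows are probability vectors. Stochastic matrices have row norm one and are closed under both products.

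**Lemma 1** *Consider an expression built from stochastic matrices by ordinary and Kronecker products. If at most $T$ of its factors are changed, each by at most $\Delta$ in row norm, then its value changes by at most $(1+\Delta)^T-1$ in row norm.*

*Proof.* Let $*$ be either product. If $\widehat A,\widehat B$ are within $\mu,\nu$ of stochastic matrices $A,B$, then

$$\widehat A*\widehat B-A*B=(\widehat A-A)*\widehat B+A*(\widehat B-B)$$

has row norm at most $\mu(1+\nu)+\nu=(1+\mu)(1+\nu)-1$. Induct on the expression. ∎

The upper bound uses two standard inequalities. Weyl's inequality is $|\sigma_j(A)-\sigma_j(B)|\le\|A-B\|$ (Stewart & Sun, 1990). McDiarmid's inequality says that if changing any one of $N$ independent arguments changes $g$ by at most $\kappa$, then $\mathbb P[g>\mathbb Eg+\tau]\le\exp(-2\tau^2/(N\kappa^2))$ (McDiarmid, 1989).

## 3 Latent Tree Graphical Models (LTMs)

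The variables $X_i$ are Markov on a known tree with a hidden root $r$. The $n$ leaves are observed and have $m=S_O$ states. The other nodes are hidden, have $k=S_H\le m$ states, and have degree at least three. Hence $n\ge3$, and there are fewer than $n$ hidden nodes.

**Marginals.** We write $P_a=\mathbb P[X_a]$, $P_{ab}=\mathbb P[X_a,X_b]$ and $O_{bh}=\mathbb P[X_b\mid X_h]$, with the first variable indexing rows. The $m\times m^2$ matrix $P_{a,ec}$ holds $\mathbb P[X_a,X_e,X_c]$. Empirical marginals from $N$ i.i.d. samples carry a hat.

We assume $\alpha>0$ and put $\sigma=\alpha^{1/4}\le1$. Given a leaf $b$ and a hidden node $h$, there is a leaf $a$ that $h$ separates from $b$. For every such $a$,

$$P_{ab}=P_{ah}O_{bh}^\top,\qquad\text{so}\qquad \sigma_k(O_{bh})\ge\sigma, \tag{3}$$

because $\|P_{ah}\|\le1$. Every hidden state has positive probability, since otherwise $P_{ab}$ would have rank below $k$.

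**Representatives.** Each non-root node $i$ is assigned a leaf $i^*$ of its subtree. The children $j_1,\dots,j_J$ of a hidden node $h$ are arranged in a cycle, and $\lambda_i,\rho_i$ are the predecessor and successor of a child $i$. If $J=2$, a leaf outside the subtree of $h$ is adopted into the cycle and serves as both $\lambda_{j_1}^*$ and $\rho_{j_2}^*$.

In either case, $\rho_{j_t}^*=j_{t+1}^*$ for $t<J$. Moreover, for each child $i$, removing $h$ puts $\lambda_i^*$, $i$ and $\rho_i^*$ in three different components.

Put $h^\circ=j_1^*$ for a hidden node and $i^\circ=i$ for a leaf. One may choose $i^*=i^\circ$, but we do not require it. The corrected parameter is

$$\beta_*=\min_{h\ne r\text{ hidden}}\sigma_k(O_{h^\circ h})^2,$$

with $\beta_*=1$ if the root is the only hidden node. Both $\beta$ and $\beta_*$ are at most one. We abbreviate $D=\max\{m,k/\beta_*\}$.

## 4 Stochastic Representation for LTMs

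Let $F_i$ be the matrix whose row $s$ is the joint distribution of the leaves in the subtree of $i$, given $X_i=s$. For a leaf, $F_i=I_m$.

**Edges.** To a node $i$ with parent $h$ we attach the stochastic matrix that samples $X_i$ and keeps a copy of $X_h$:

$$K_i\big(s;(u,s')\big)=\mathbb P[X_i=u\mid X_h=s]\,\mathbb 1\{s'=s\}.$$

**Hidden nodes.** A hidden node $h$ samples its children in turn and then discards its own state. Discarding is represented by the $k\times1$ all-ones matrix $z_h$, which is also stochastic. Conditional independence gives

$$F_h=K_{j_1}\Big(F_{j_1}\otimes K_{j_2}\big(F_{j_2}\otimes\cdots K_{j_J}(F_{j_J}\otimes z_h)\cdots\big)\Big). \tag{4}$$

**Root.** With $p=\mathbb P[X_r]^\top$, the joint distribution of the leaves is the row vector

$$\mathbb P=p\,F_r. \tag{5}$$

Expanding (5) by (4) gives an expression to which Lemma 1 applies. Apart from identity matrices, it contains each $K_i$, each $z_h$ and $p$ exactly once. These are at most $3n$ factors.

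## 5 Analysis of the Spectral Algorithm

### 5.1 Spectral Algorithm

The following is Algorithm 1 of Parikh et al. (2011), with the tensor contractions in their (29)–(34) written as Kronecker products.

> **Algorithm 1.** *In:* the tree, $N$ samples, and an assignment $x$ to the leaves. *Out:* $\widehat{\mathbb P}[x]$.
>
> 1. For each leaf $b$, let $U_b$ hold the top $k$ right singular vectors of $\widehat P_{\lambda_b^*b}$, and let $f_b$ be the indicator vector of $x_b$. Write $W_{ab}=(\widehat P_{ab}U_b)^\dagger$.
> 2. Working upward, compute for each non-root node $i$
> $$\widehat M_i=W_{ab}\widehat P_{a,ec}(f_i\otimes U_c),\qquad (a,b,e,c)=(\lambda_i^*,i^*,i^\circ,\rho_i^*), \tag{6}$$
> and for each hidden node $h$
> $$\widehat{\mathbf 1}_h=W_{ab}\widehat P_a,\qquad (a,b)=(j_J^*,\rho_{j_J}^*), \tag{7}$$
> together with $f_h=U_{h^\circ}\widehat M_{j_1}\cdots\widehat M_{j_J}\widehat{\mathbf 1}_h$.
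> 3. Return $\widehat{\mathbb P}[x]=\widehat P_{r^\circ}^\top f_r$.

Sections 5.2 and 5.3 are deterministic. They assume that

$$\|\widehat P-P\|_F\le\eta\le\sigma/4\quad\text{for every marginal $P$ of at most three leaves.} \tag{8}$$

### 5.2 Transformed Representation

Following Hsu et al. (2009), we change coordinates using the empirical singular vectors. For a leaf $b$ and a hidden node $h$, put

$$L_{bh}=O_{bh}^\top U_b,\qquad V_{bh}=U_bL_{bh}^{-1}.$$

**Lemma 2** *Under (8), $L_{bh}$ is invertible and $\|V_{bh}\|\le2/\sigma_k(O_{bh})\le2/\sigma$. For all leaves $a\ne b$, the matrix $\widehat P_{ab}U_b$ has full column rank and $\|W_{ab}\|\le2/\sigma$.*

*Proof.* Let $\mathcal S$ be the column space of $O_{b\pi_b}$. Since $\pi_b$ is the only neighbor of $b$, the columns of every $O_{bh}$ and every $P_{ab}^\top$ lie in $\mathcal S$. As $\dim\mathcal S\le k$ and $\sigma>0$, each $P_{ab}^\top$ has rank $k$ and spans $\mathcal S$.

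Let $P=P_{\lambda_b^*b}$ and $\Pi=I-U_bU_b^\top$. Weyl's inequality gives

$$\|\Pi P^\top\|\le\|\Pi\widehat P^\top\|+\eta=\sigma_{k+1}(\widehat P)+\eta\le2\eta,$$

where $\sigma_{k+1}=0$ if $m=k$. A unit vector $y\in\mathcal S$ equals $P^\top w$ with $\|w\|\le1/\sigma$. Thus $\|\Pi y\|\le1/2$, and so $\|U_b^\top y\|\ge3/4$. It follows that $\sigma_k(L_{bh})\ge\frac34\sigma_k(O_{bh})$ and $\sigma_k(\widehat P_{ab}U_b)\ge\frac34\sigma-\eta\ge\sigma/2$. Now use (3). ∎

For a leaf $i$, also set $O_{ii}=V_{ii}=I_m$. Then $O^\top V=I$ whenever the subscripts agree. We define

$$\widehat K_i=L_{bh}W_{ab}\widehat P_{a,ec}(V_{ei}\otimes V_{ch}),\qquad \widehat z_h=L_{bh}W_{ab}\widehat P_a,\qquad \widehat p=\widehat P_{r^\circ}^\top V_{r^\circ r}. \tag{9}$$

The first formula uses $h=\pi_i$ and the indices of (6). The second uses the indices of (7).

**Lemma 3** *Under (8), replacing $K_i,z_h,p$ by $\widehat K_i,\widehat z_h,\widehat p$ in (4)–(5) gives the row vector $\widehat{\mathbb P}$ of all outputs of Algorithm 1.*

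*Proof.* Put $g_i=O_{i^\circ i}^\top f_i$. For a leaf, $g_i$ is column $x_i$ of $I_m$. For a hidden node,

$$g_h=L_{h^\circ h}\widehat M_{j_1}\cdots\widehat M_{j_J}\widehat{\mathbf 1}_h .$$

In both cases $f_i=V_{i^\circ i}g_i$. Since $U_c=V_{ch}L_{ch}$, equation (6) gives, for every child $i$ of $h$ and every vector $v$,

$$L_{i^*h}\widehat M_iv=\widehat K_i\big(g_i\otimes L_{\rho_i^*h}v\big).$$

Applying this to $i=j_1,\dots,j_J$ in turn yields

$$g_h=\widehat K_{j_1}\big(g_{j_1}\otimes\cdots\widehat K_{j_J}(g_{j_J}\otimes\widehat z_h)\cdots\big).$$

This is the column of the perturbed recursion (4) selected by $x$. Finally, $\widehat{\mathbb P}[x]=\widehat P_{r^\circ}^\top f_r=\widehat p\,g_r$. ∎

### 5.3 Error of a Single Factor

**Lemma 4** *Under (8), each of $\widehat K_i,\widehat z_h,\widehat p$ is within $\Delta=12\eta\sqrt{kD}/\sigma^2$ of its true counterpart in row norm.*

*Proof.* For a matrix $V$ with $q$ columns, put $|V|=\sqrt q\,\|V\|$. Then $\|y^\top V\|_1\le\|y\|\,|V|$, and $|\cdot|$ is multiplicative under $\otimes$. Lemma 2 gives

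$$|V_{bh}|\le2\sqrt k/\sigma,\qquad |V_{i^\circ i}|\le2\sqrt D\quad(i\ne r).$$

The root error $\widehat p-p=(\widehat P_{r^\circ}-P_{r^\circ})^\top V_{r^\circ r}$ therefore has row norm at most $2\eta\sqrt k/\sigma\le\Delta$.

The other factors in (9) have the common form $\widehat K=L_{bh}W_{ab}\widehat QV$, where $h$ separates $a$ from $b$:

| True factor $K$ | $Q$ | $V$ |
|---|---|---|
| $K_i$ | $P_{a,ec}=P_{ah}K_i(O_{ei}^\top\otimes O_{ch}^\top)$ | $V_{ei}\otimes V_{ch}$ |
| $z_h$ | $P_a=P_{ah}z_h$ | the scalar $1$ |

The factorization of $P_{a,ec}$ is conditional independence. In both rows, $|V|\le4\sqrt{kD}/\sigma$, and (3) gives

$$QV=P_{ah}K=P_{ab}V_{bh}K.$$

Since $W_{ab}$ is a left inverse of $\widehat P_{ab}U_b$, we also have $L_{bh}W_{ab}\widehat P_{ab}V_{bh}=I$. Together these give the exact identity

$$\widehat K-K=L_{bh}W_{ab}\Big[(\widehat Q-Q)V-(\widehat P_{ab}-P_{ab})V_{bh}K\Big]. \tag{10}$$

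Each row of $L_{bh}$ is a probability vector times $U_b$, so each row of $L_{bh}W_{ab}$ has Euclidean norm at most $2/\sigma$. Right multiplication by the stochastic matrix $K$ does not increase the row norm. Hence

$$\|\widehat K-K\|_{\rm row}\le\frac{2\eta}{\sigma}\big(|V|+|V_{bh}|\big)\le\Delta. \qquad ∎$$

### 5.4 Sample Complexity

As in Hsu et al. (2009), we consider only $\epsilon\le1$. The zero function already has $\ell_1$ error one.

**Theorem 1** *Consider a model as in Section 3 with $\alpha>0$, and any ordering of children and choice of representatives. Let $0<\epsilon\le1$ and $0<\delta<1$. If*

$$N\ge2^{16}\,\frac{n^2S_H}{\alpha\epsilon^2}\,\max\Big\{S_O,\frac{S_H}{\beta_*}\Big\}\log\frac n\delta,$$

*then $\sum_x|\widehat{\mathbb P}[x]-\mathbb P[x]|\le\epsilon$ with probability at least $1-\delta$.*

*Proof.* Take $\eta=\epsilon\sigma^2/(72n\sqrt{kD})$. Then $\eta\le\sigma/4$, $\Delta=\epsilon/(6n)$ and $N\eta^2\ge12\log(n/\delta)\ge4$.

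For any marginal, summing the variances of its entries gives $\mathbb E\|\widehat P-P\|_F\le N^{-1/2}\le\eta/2$. Changing one sample changes this norm by at most $\sqrt2/N$. By McDiarmid's inequality, the norm exceeds $\eta$ with probability at most $\exp(-N\eta^2/4)\le(\delta/n)^3$. There are at most $n^3$ sets of at most three leaves, so (8) holds with probability at least $1-\delta$.

On this event, Lemmas 1, 3 and 4 give

$$\sum_x|\widehat{\mathbb P}[x]-\mathbb P[x]|\le(1+\Delta)^{3n}-1\le\exp(\epsilon/2)-1\le\epsilon. \qquad ∎$$

**Corollary 1** *Under the assumptions of Theorem 1 on the model, $\epsilon$ and $\delta$, its conclusion holds if*

$$N\ge2^{16}S_O\,\frac{(d_{\max}S_H)^{2\ell+1}}{\alpha\beta_*\epsilon^2}\log\frac n\delta .$$

*Here $\beta_*$ can always be replaced by $\sqrt\alpha$. It can be replaced by $\beta$ whenever $\beta_*\ge S_H^{-2\ell}\beta$. This includes the case where $h^\circ$ is a child of $h$ for every hidden $h\ne r$, and hence every tree with $\ell\le2$.*

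*Proof.* We have $n\le d_{\max}^\ell$ and $D\le m/\beta_*$, so $n^2kD\le m\,d_{\max}^{2\ell}k/\beta_*$. This gives the displayed bound with a factor $k^{2\ell}$ to spare. By (3), $\beta_*\ge\sqrt\alpha$. If $h^\circ$ is a child of $h$ for every hidden $h\ne r$, then $\beta_*\ge\beta$. ∎

## 6 Discussion

The closest earlier argument is that of Hsu et al. (2009). We take from it the concentration step, the change of coordinates, and the idea that the true operators do not expand $\ell_1$ errors. Cohen et al. (2014) and Parikh et al. (2012) obtained bounds polynomial in the size of a tree for their estimators. Fanizza et al. (2023) propagate errors in norms that are stable under tensor products. Identity (10) is the usual error formula of instrumental variable regression, whose connection to spectral learning is developed by Hefny et al. (2015) and Wang & Gordon (2017).

Our proof shortens the route of Hsu et al. in three places. First, (10) contains only the empirical pseudo-inverse, so we never compare two pseudo-inverses, and Lemma 2 needs only Weyl's inequality. Both perturbation theorems disappear. Second, the same identity treats leaf matrices, internal tensors and terminal vectors together. Third, once all assignments are stacked as columns, the accumulation of error over siblings and over levels is the single inequality of Lemma 1.

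That inequality loses no dimension factor from one level to the next. Depth therefore enters Theorem 1 only through $n$, $\alpha$ and $\beta_*$. This supports the expectation of Parikh et al. (2011) that their explicit exponential factor came from the analysis.

## 7 Counterexamples to the Printed Bound

### 7.1 Dependence on the Number of Observed States

Take $k=1$ and a root with three leaves. Each leaf puts mass $1/2$ on one symbol and spreads the rest uniformly over the other $m-1$ symbols. Then $\alpha\ge4^{-4}$ and $\beta\ge1/4$ for every $m\ge2$.

By (6), $\widehat{\mathbb P}[x]=0$ if the value $x_1$ was never observed at the first leaf. The error is therefore at least $\frac12\big(1-\frac N{m-1}\big)$, and accuracy $1/4$ requires $N\ge(m-1)/2$. The constant in (1) must grow at least linearly in $S_O$.

### 7.2 Dependence on Edges between Hidden Nodes

**Theorem 2** *There is a fixed tree, with $\ell=3$ when rooted at its center, that carries for each $0<\theta\le1/16$ a model with*

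$$S_H=S_O=16,\qquad\alpha=(\theta/256)^4,\qquad\beta=1,\qquad\beta_*=\theta^2,$$

*and the following property. For every fixed hidden root, ordering of children and choice of representatives, and every $\tau>0$,*

$$\limsup_{N\to\infty}\ \Pr\Big[\sum_x|\widehat{\mathbb P}[x]-\mathbb P[x]|\le\frac\tau{\sqrt N}\Big]\le(16\theta)^3\tau .$$

Suppose (1) held, even with a constant depending on the tree, $S_H$ and $S_O$. At $\delta=1/2$ it would give error at most $C\theta^{-2}/\sqrt N$ for all large $N$, with $C$ independent of $\theta$. Theorem 2 would then force $1/2\le16^3C\theta$, which fails for small $\theta$. Theorem 1 gives error $O(\theta^{-3}/\sqrt N)$, so it has the right order on this family.

*Proof.* **The model.** Let $\mathbf 1,\chi_1,\dots,\chi_{15}\in\{\pm1\}^{16}$ be the orthogonal columns of a Hadamard matrix, viewed as functions of a state. Put

$$B_t=\frac1{16}\Big(\mathbf 1\mathbf 1^\top+\theta\chi_t\chi_t^\top+\frac1{16}\sum_{s\ne t}\chi_s\chi_s^\top\Big).$$

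This matrix is symmetric and stochastic. Its eigenvalue is $\theta$ on $\chi_t$ and $1/16$ on each other $\chi_s$.

The center $R$ is uniform and has five hidden neighbors, each an exact copy of $R$. Each of these has three further hidden neighbors. Call these fifteen nodes $Y_1,\dots,Y_{15}$, and let $B_t$ be the transition matrix into $Y_t$. Each $Y_t$ has three leaves, all exact copies of $Y_t$.

Every pair marginal is $I/16$ or $B_sB_t/16$ with $s\ne t$, which gives the value of $\alpha$. The leaf transitions are identities, so $\beta=1$. For a non-root hidden node $h$, the matrix $O_{h^\circ h}$ is the identity if $h$ is one of the $Y_t$, and is some $B_t$ otherwise. Thus $\beta_*=\theta^2$.

**A test statistic.** For any hidden root, $R$ has at least four children $j_1,j_2,\dots$. Renumber so that the triple $Q=P_{a,ec}$ used at $j_2$ consists of copies of $Y_1,Y_2,Y_3$, lying below $j_1,j_2,j_3$ respectively.

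No other marginal in Algorithm 1 involves all three of these variables. Indeed, $R$ is the only node that separates them from one another, and among its children only $j_2$ uses these three branches.

For $t=1,2,3$, choose a leaf $u_t$ below $j_t$ that is not a copy of $Y_t$. Put

$$\phi(x)=\prod_{t=1}^3\chi_t(x_{u_t}),\qquad S=\sum_x\phi(x)\widehat{\mathbb P}[x].$$

The $\ell_1$ error is at least $|S-\mathbb E\phi|$.

**Its limit law.** Since $k=m$, we have $U_bW_{ab}=\widehat P_{ab}^{-1}$ near the true marginals. The matrices $U_b$ therefore cancel from the output, and we may set them to $I$. Treat each occurrence of a marginal as a separate argument. Then $S$ is a rational function that is smooth at the true marginals, where it equals $\mathbb E\phi$.

We use the delta method (van der Vaart, 1998, Chapter 3). If $\bar\xi$ is the average of $N$ i.i.d. copies of a bounded vector $\xi$ with mean $\mu$, and $S$ is differentiable at $\mu$, then $\sqrt N(S(\bar\xi)-S(\mu))$ converges in law to a centered normal with variance $\operatorname{Var}\psi$, where $\psi=\nabla S(\mu)\cdot\xi$. Here $\xi$ lists the indicator tables of one sample. So $\psi$ has one term for each marginal, depending only on the variables in that marginal.

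To find the term for $Q$, hold all other arguments at their true values. By (9) and (10), every factor in Lemma 3 is then exact except

$$\widehat K_{j_2}=P_{aR}^{-1}\,\widehat Q\,(B_2^{-1}\otimes B_3^{-1}),\qquad P_{aR}=B_1/16.$$

Since $R$ is uniform and $\mathbb E[\chi_t(X_{u_t})\mid R]=\chi_t(R)/16$, equations (4)–(5) give

$$S=16^{-4}\chi_1^\top\widehat K_{j_2}(\chi_2\otimes\chi_3)=(16\theta)^{-3}\chi_1^\top\widehat Q(\chi_2\otimes\chi_3).$$

Thus $\psi$ equals $(16\theta)^{-3}\prod_{t\le3}\chi_t(Y_t)$ plus functions of the $Y$'s that each omit at least one of $Y_1,Y_2,Y_3$.

**Its variance.** Let $Z=\prod_{t\le3}\big(\chi_t(Y_t)-\theta\chi_t(R)\big)$. Given $R$, all the $Y_t$ are independent, and each factor of $Z$ has mean zero and variance $1-\theta^2$. Hence $Z$ has mean zero and is uncorrelated with every term that omits one of $Y_1,Y_2,Y_3$. It follows that

$$\mathbb E[\psi Z]=(16\theta)^{-3}(1-\theta^2)^3,\qquad \mathbb E[Z^2]=(1-\theta^2)^3.$$

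By Cauchy–Schwarz, $\operatorname{Var}\psi\ge(16\theta)^{-6}(1-\theta^2)^3$. The limiting normal therefore lies in $[-\tau,\tau]$ with probability at most $\tau\sqrt{2/(\pi\operatorname{Var}\psi)}\le(16\theta)^3\tau$. ∎

Choosing the root, ordering or representatives from the data does not rescue (1). A union bound multiplies the probability in Theorem 2 by the number of possible choices, which does not depend on $\theta$.

## 8 Conclusion

In hidden-state coordinates, the spectral algorithm for latent trees evaluates a product of at most $3n$ nearly stochastic matrices. For trees with hidden internal nodes of degree at least three, $\alpha>0$ and $\epsilon\le1$, this gives a short proof of the bound of Parikh et al. (2011), with a factor $S_O$ and with $\beta_*$ in place of $\beta$. The counterexamples show that neither change can be dropped in general.
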